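\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{Sharp Constants for Age of Processed Information:\\
$3/2$ for Inter-Delivery Times and\\ $5/4$ for Fixed-Period Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that feeds a dedicated processor over a shared channel must not transmit too rarely, and it gains nothing by transmitting too soon. For a reliable channel and constant processing times $D_i$, Nikunram et al.\ derived a target inter-delivery time $a_i$ for each sensor. They gave a centralized policy that keeps the age of processed information at most $D_i+2a_i-1$, and a fixed-period policy whose weighted average age is $2$-optimal. We determine the best constant in each guarantee. First, we prove that any positive integers $a_i$ with $\sum_i 1/a_i\le1$ admit a collision-free schedule with fixed periods between $a_i$ and $3a_i/2$. This bounds the age by $D_i+3a_i/2$ without a central scheduler. An example shows that no policy can lower the constant $3/2$ for all sensors, even with queues or preemption. Second, we give another fixed-period policy whose weighted average age is $5/4$-optimal, and we show that no smaller ratio can be guaranteed with fixed periods.
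\end{abstract}

\section{Introduction}

Monitoring and control systems often cannot use a measurement until it has been processed. The \emph{age of information} \cite{survey} measures the freshness of what a receiver holds. The \emph{age of information processed} (AoIP) of Nikunram, Meesena, Turner and Supittayapornpong \cite{source} measures the freshness of what it has finished processing. In their model, sensors share a slotted channel, and a packet of sensor $i$ occupies a dedicated processor for $D_i$ slots. A good schedule must therefore keep every inter-delivery time inside a window with two sides.

In \cite{source}, a convex relaxation yields a rate $r_i^*$ and a target $a_i=\lceil 1/r_i^*\rceil$ for each sensor. The centralized Back-Off policy keeps the inter-delivery times in $[a_i,2a_i-1]$, which bounds the maximum AoIP. The Power-2 policy gives each sensor a fixed period and needs no coordination at run time. Both policies are shown to be $2$-optimal in weighted average AoIP, as is a Max-Weight policy. We ask how far the width of the window and the ratio of the fixed-period policy can be reduced.

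Windows with only an upper side have been studied at length, as age thresholds \cite{mat} and as pinwheel scheduling \cite{holte}. The results include two-base rounding \cite{chanchin}, the sharp density threshold $5/6$ \cite{kawamura}, an approximation scheme \cite{km}, and nearly sharp bounds for long deadlines \cite{fetik}. These guarantees allow a sensor to transmit early, and Theorem~\ref{thm:lbmax} shows that the processors make a real difference. Quasi-regular sequences \cite{kst,fhv} bound the ratio of the longest to the shortest gap at prescribed frequencies, but the shortest gap may fall below the target. Fixed-period, or perfectly periodic, schedules have been built from trees \cite{bnp,bdp,brakerski}. Their guarantees improve as the largest requested share decreases, and their model sets no minimum period. We are not aware of an earlier determination of either constant below.

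We prove three results.
\begin{itemize}
\item The \emph{Split policy} gives every sensor a fixed period in $[a_i,3a_i/2]$. It thus has the distributed operation of Power-2, and its bound on the maximum AoIP improves on that of Back-Off whenever $a_i\ge3$. Its average AoIP is $3/2$-optimal, and $7/6$-optimal when $\sum_i1/D_i\le1$. The corresponding ratios in \cite{source} are $2$ and $4/3$.
\item The constant $3/2$ in the window is optimal among all policies. In our example, holding all sensors but one strictly below it forces the last to within one slot of the Back-Off bound.
\item The \emph{Two-Chain policy} also has fixed periods, and its average AoIP is $5/4$-optimal. No fixed-period policy has a smaller worst-case ratio.
\end{itemize}

Several of our tools are borrowed. Repeated splitting of residue classes is the tree method of \cite{bnp,bdp}, and rounding to two geometric sequences goes back to \cite{chanchin}. Dependent rounding between adjacent powers of two is used in \cite{kst}, and we implement it by systematic sampling \cite{madow}. The main new step is a description of the inputs on which greedy splitting gets stuck. It shows that a different starting modulus then succeeds.

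Section~\ref{sec:model} recalls the model, and Section~\ref{sec:lb} proves the two lower bounds. Section~\ref{sec:policies} presents the policies that match them, and Section~\ref{sec:concl} concludes. The Appendix analyzes the greedy splitting. No proof relies on simulation or computer search.

\section{System Model}\label{sec:model}

\subsection{Network and Ages}

We use the model of \cite{source}. There are $N$ nodes, and node $i$ has a weight $w_i>0$ and an integer processing time $D_i\ge1$. At most one node transmits in each slot $t=1,2,\dots$, and transmissions never fail. A packet is generated in the slot $s$ in which it is sent. If processor $i$ is available in slot $s+1$, it processes the packet in slots $s+1,\dots,s+D_i$. Otherwise the packet is dropped. A policy is \emph{drop-free} if consecutive transmissions of each node $i$ are at least $D_i$ slots apart.

The AoIP of node $i$ is $A_i^P(t)=t-s$, where $s$ is the generation slot of the freshest packet whose processing ended before slot $t$. If there is no such packet, we take $s=0$. The cost of a policy $\pi$ is
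\[
J_P^\pi=\lim_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N w_iA_i^P(t).
\]
We write $J_P^*$ for the optimal cost and call $\pi$ \emph{$c$-optimal} if $J_P^\pi\le cJ_P^*$.

\subsection{Optimal Rates and Targets}

Let $(r_i^*)$ minimize $\sum_iw_i/r_i$ subject to $\sum_ir_i\le1$ and $0<r_i\le1/D_i$. Put $p_i=1/r_i^*$ and $a_i=\lceil p_i\rceil$. Then
\[
D_i\le p_i\le a_i,\qquad \sum_i\frac1{a_i}\le\sum_i\frac1{p_i}\le1 .
\]
If $\sum_i1/D_i\le1$, then $a_i=p_i=D_i$. The only earlier result that our proofs use is \cite[Theorem 1]{source}, which states that
\begin{equation}\label{eq:LB}
J_P^*\ge L_B=\frac1N\sum_{i=1}^Nw_i\Big(D_i+\frac{p_i+1}2\Big).
\end{equation}

\subsection{Fixed-Period Policies}

A \emph{fixed-period policy} gives the nodes pairwise disjoint residue classes $B_i\bmod P_i$. Node $i$ transmits exactly in the slots of its class, so it needs to store only two numbers. If $P_i\ge D_i$ for all $i$, the policy is drop-free, and $A_i^P(t)$ eventually cycles through $D_i+1,\dots,D_i+P_i$. In that case
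\begin{equation}\label{eq:fixed}
\begin{aligned}
\max_tA_i^P(t)&=D_i+P_i,\\
J_P^\pi&=\frac1N\sum_{i=1}^Nw_i\Big(D_i+\frac{P_i+1}2\Big).
\end{aligned}
\end{equation}

\section{Lower Bounds}\label{sec:lb}

\subsection{Maximum Age under Arbitrary Policies}

The Back-Off policy guarantees $A_i^P(t)\le D_i+2a_i-1$ after an initial period \cite[Corollary 1]{source}. Our first example limits any improvement of this bound. Write $\hat A_i=\limsup_{t\to\infty}A_i^P(t)$.

\begin{theorem}[Lower bound of $3/2$]\label{thm:lbmax}
Let $k\ge2$, let $N=k+1$, and take the processing times $2,4,\dots,2^k,2^k+1$ with any weights. Consider any run of any policy, where the processors may also queue or abandon packets. If $\hat A_i<D_i+\frac32a_i$ for all $i\le k$, then
\[
\hat A_N\ge D_N+2a_N-2>D_N+\tfrac32a_N .
\]
In particular, for no $c<3/2$ can a policy guarantee $\hat A_i\le D_i+ca_i$ for all $i$.
\end{theorem}

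\begin{proof}
Here $\sum_i1/D_i<1$, so $a_i=D_i$. We may assume that $\hat A_N$ is finite. Fix a node $i$. Call a packet \emph{useful} if its processing is completed and it is fresher than all packets of that node completed before it. Let $s_1<s_2<\cdots$ be the transmission slots of the useful packets, and let $e_m$ be the last processing slot of the $m$th one.

The age in slot $e_{m+1}$ is $e_{m+1}-s_m$. Ages are integers, so this is at most $\hat A_i$ for large $m$. Also $e_{m+1}\ge s_{m+1}+D_i$ and $e_{m+1}\ge mD_i$. Hence, for large $m$,
\begin{equation}\label{eq:gaps}
s_{m+1}-s_m\le\hat A_i-D_i,\qquad s_m-mD_i\ge-\hat A_i .
\end{equation}
By the second inequality, if the gaps $s_{m+1}-s_m$ are eventually at most $D_i$, then they are eventually equal to $D_i$.

We claim that, for $0\le i\le k$, the useful packets of nodes $1,\dots,i$ eventually occupy exactly the slots outside one residue class modulo $2^i$. This is trivial for $i=0$. Suppose that it holds for $i-1$. Then the gaps of node $i$ are eventually multiples of $2^{i-1}$. By \eqref{eq:gaps}, they are eventually smaller than $3\cdot2^{i-1}$. So they are eventually at most $2^i=D_i$, and hence eventually equal to $2^i$. This proves the claim.

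The gaps of node $N$ are therefore eventually multiples of $2^k$. Since $2^k<D_N$, infinitely many of them are at least $2^{k+1}=2a_N-2$. The result follows from \eqref{eq:gaps} and $a_N\ge5$.
\end{proof}

The smallest example is $(2,4,5)$. Without processors, the periods $(2,4,4)$ would meet all three targets. The loss of $3/2$ is thus caused by processing.

\subsection{Average Age under Fixed-Period Policies}

\begin{theorem}[Lower bound of $5/4$]\label{thm:lbavg}
For every $c<5/4$, there is a system with two nodes in which no fixed-period policy is $c$-optimal.
\end{theorem}

\begin{proof}
Take $D_1=D_2=1$, $w_1=1$ and $w_2=n^{-2}$, where $n\ge2$. Disjointness of the two classes forces $P_1\ge2$, so every fixed-period policy costs at least $5/4$ by \eqref{eq:fixed}. Now give every $n$th slot to node $2$ and all other slots to node $1$. The average ages are $2+1/n$ and $(n+3)/2$, so the cost tends to $1$ as $n\to\infty$.
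\end{proof}

A better analysis of Power-2 cannot match this bound. That policy rounds each $p_i$ up to a power of two. With $N=2^k+1$ nodes and $D_i=w_i=1$, it costs $N+1/2$, whereas round robin costs $(N+3)/2$. Its ratio $2$ is therefore tight.

\section{Scheduling Policies}\label{sec:policies}

We now give one policy that matches Theorem~\ref{thm:lbmax} and another that matches Theorem~\ref{thm:lbavg}.

\subsection{Split Policy}

Order the nodes so that $a_1\le\dots\le a_N$. The procedure $\Split(K)$ in Algorithm~\ref{alg:split} starts from the residue classes modulo a positive integer $K$, called the \emph{base}. To \emph{split} a class of modulus $m$ into $j$ parts is to replace it by its $j$ subclasses of modulus $jm$. Whenever several classes qualify, the choice among them is arbitrary.

\begin{algorithm}[t]
\caption{$\Split(K)$}\label{alg:split}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
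\Input{Targets $a_1\le\dots\le a_N$ and a base $K$}
\Output{A residue class for each node, or failure}
Declare the $K$ classes modulo $K$ free\\
\For{$i=1,\dots,N$}{
 \uIf{a free class has modulus at least $a_i$}{
   Give it to node $i$
 }
 \uElseIf{a free class has modulus at most $3a_i/4$}{
   Take it as the current class\\
   \While{the current modulus $m$ is below $a_i$}{
     Split the current class into three parts if $2m<a_i<8m/3$, and into two otherwise\\
     Make one part current and the others free
   }
   Give the current class to node $i$
 }
 \Else{Stop and report failure}
}
\end{algorithm}

We call $K$ \emph{admissible} if $K\le3a_1/2$ and no target lies in the open interval $(K,4K/3)$. Let $M=\floor{3a_1/4}$. The Split policy runs $\Split(K)$ for the admissible bases in the list
\begin{equation}\label{eq:bases}
\floor{3a_1/2},\quad M,\quad \ceil{4M/5},\quad 3,\quad4,\quad6,
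\end{equation}
and uses the output of any run that succeeds. Node $i$ makes $O(\log a_i)$ splits, and a counter can represent the unused initial classes. The running time is therefore polynomial in $N$ and $\log a_N$.

\textbf{Example:} Let the targets be $(3,5,7,7,7)$. With base $2$, the first four nodes receive $0\bmod4$, $1\bmod6$, $2\bmod8$ and $6\bmod8$. Two classes of modulus $6$ remain, and the run fails at node $5$. With base $3$, the nodes receive $0\bmod3$, $1\bmod6$, $2\bmod9$, $5\bmod9$ and $8\bmod9$.

\begin{lemma}[Valid periods]\label{lem:valid}
If $K$ is admissible, then the classes assigned by $\Split(K)$ are disjoint, and every node $i$ that is served has $a_i\le P_i\le3a_i/2$. Every split made by node $i$, other than its last, produces classes of modulus at most $3a_i/4$.
\end{lemma}

\begin{proof}
Splitting preserves disjointness. The while loop starts with $a_i/m\ge4/3$. If $a_i/m\ge8/3$, the new modulus $2m$ is at most $3a_i/4$, and the loop continues. If $2<a_i/m<8/3$, the loop ends with modulus $3m$. If $4/3\le a_i/m\le2$, it ends with modulus $2m$. In both cases the final modulus lies in $[a_i,3a_i/2]$.

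The targets are sorted and $K\le3a_1/2$. Hence every class that is free when node $i$ is reached has modulus at most $3a_i/2$. This covers the nodes that receive a class without splitting.
\end{proof}

\begin{lemma}[A good base exists]\label{lem:base}
For all positive integers $a_1\le\dots\le a_N$ with $\sum_i1/a_i\le1$, the procedure $\Split(K)$ succeeds for some admissible $K$ in \eqref{eq:bases}.
\end{lemma}

The proof is in the Appendix, and its idea is the following. Rounding a target up leaves some capacity unused. A run can fail only if very little capacity is left unused, and then most of the load comes from targets just below small multiples of the base. A slightly smaller base rounds those targets up by a large factor, which leaves enough capacity to succeed.

\begin{theorem}[Performance guarantee of Split]\label{thm:split}
For all positive integers $a_i$ with $\sum_i1/a_i\le1$, there are disjoint residue classes with moduli $a_i\le P_i\le3a_i/2$. In every system, the Split policy is drop-free and satisfies
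\[
A_i^P(t)\le D_i+\floor{3a_i/2}\qquad\text{for all $i$ and $t$.}
\]
It is $3/2$-optimal, and it is $7/6$-optimal if $\sum_i1/D_i\le1$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:valid} and~\ref{lem:base} give the classes. Since $P_i\ge a_i\ge D_i$, the policy is drop-free, and \eqref{eq:fixed} gives the bound on the age. From $a_i<p_i+1$ and $D_i\ge1$ we get
\[
D_i+\frac{P_i+1}2\le D_i+\frac54+\frac{3p_i}4\le\frac32\Big(D_i+\frac{p_i+1}2\Big).
\]
If $\sum_i1/D_i\le1$, then $a_i=p_i=D_i$, and the left side is at most $\frac74D_i+\frac12\le\frac76(\frac32D_i+\frac12)$. Both ratios now follow from \eqref{eq:LB}.
\end{proof}

\subsection{Two-Chain Policy}

To lower the average age further, we let some nodes transmit faster than their optimal rates. The Two-Chain policy draws all periods from one of the chains
\[
\mathcal C_2=\{2,4,8,\dots\},\qquad\mathcal C_3=\{3,6,12,\dots\}.
\]
We first describe a random choice of periods and later remove the randomness. The following standard fact \cite{holte,source} supplies the classes.

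\begin{lemma}[Divisible periods]\label{lem:kraft}
If $P_1\mid P_2\mid\dots\mid P_N$ and $\sum_i1/P_i\le1$, then there are disjoint classes with these moduli.
\end{lemma}

\begin{proof}
The first $i-1$ classes cover $P_i\sum_{j<i}1/P_j<P_i$ residues modulo $P_i$, so a residue is left for node $i$.
\end{proof}

Let $q\in\{2,3\}$, let $z\ge q$ be real, and let $y$ be the largest element of $\mathcal C_q$ with $y\le z$. To \emph{round} $z$ is to set $P=y$ with probability $\phi=2-z/y$, and $P=2y$ otherwise. Then $\mathbb E[P]=z$ and
\begin{equation}\label{eq:cq}
c_q(z):=\mathbb E[1/P]=\frac{3y-z}{2y^2}\le\frac9{8z},
\end{equation}
because $z(3y-z)\le9y^2/4$. The function $c_q$ interpolates $1/z$ linearly between the points of $\mathcal C_q$, so it is decreasing. If $z\notin\mathcal C_q$, we call $z$ \emph{undecided} and define its \emph{step} as $\delta=1/(2y)$. This is the difference between the two possible values of $1/P$.

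For $p\ge7/5$, Table~\ref{tab:means} defines a nominal mean period $m_q(p)$ in each chain. Every row satisfies
\begin{equation}\label{eq:means}
q\le m_q(p)\le\frac{3p+3}2,\qquad m_2(p)+m_3(p)\le\frac{5p+3}2 .
\end{equation}
Let $\ell_q(D)$ be the least element of $\mathcal C_q$ that is at least $D$. The mean period of node $i$ in chain $q$ is
\[
z_{i,q}=\max\{m_q(p_i),\ell_q(D_i)\}.
\]
Rounding $z_{i,q}$ always gives $P_i\ge\ell_q(D_i)\ge D_i$.

\begin{table}[t]
\centering
\caption{Nominal mean periods}\label{tab:means}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Range of $p$ & $m_2(p)$ & $m_3(p)$\\ \hline
$[7/5,\,11/5]$ & $(5p-3)/2$ & $3$\\
$(11/5,\,17/5]$ & $4$ & $(5p-5)/2$\\
$(17/5,\,5]$ & $(5p-9)/2$ & $6$\\
$(5,\,32/5]$ & $8$ & $(5p-13)/2$\\
$(32/5,\,\infty)$ & $5p/4$ & $5p/4$\\ \hline
\end{tabular}
\end{table}

Algorithm~\ref{alg:chain} rounds all nodes with one random number. Its variable $X_k$ takes values in $\{0,1\}$ and has mean $\phi_k$, so each node is rounded with the correct probabilities.

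\begin{algorithm}[t]
\caption{Two-Chain rounding}\label{alg:chain}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Pairs $(p_i,D_i)$ with $p_i\ge7/5$}
\Output{Periods $P_i$}
Draw $q\in\{2,3\}$ and $U\in[0,1)$ uniformly and independently\\
Set $P_i=z_{i,q}$ whenever $z_{i,q}\in\mathcal C_q$\\
Number the other nodes $1,\dots,n$ so that their steps satisfy $\delta_1\ge\dots\ge\delta_n$, and set $\Phi_0=0$\\
\For{$k=1,\dots,n$}{
 $\Phi_k\gets\Phi_{k-1}+\phi_k$\\
 $X_k\gets\floor{\Phi_k+U}-\floor{\Phi_{k-1}+U}$\\
 Set $P_k=y_k$ if $X_k=1$, and $P_k=2y_k$ otherwise
}
\end{algorithm}

\begin{lemma}[Mean periods]\label{lem:mean}
Algorithm~\ref{alg:chain} satisfies
\begin{equation}\label{eq:mean}
\mathbb E[P_i]\le\tfrac54p_i+\tfrac12D_i+\tfrac14\qquad\text{for every $i$.}
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$. We must show that $z_2+z_3\le\frac52p+D+\frac12$. If $z_q=m_q(p)$ for both $q$, this follows from \eqref{eq:means}. That case includes $D=1$, so assume $D\ge2$. Then $\ell_q(D)\le2D-1$. If $z_q\ne m_q(p)$ for exactly one $q$, then
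\[
z_2+z_3\le2D-1+\tfrac12(3p+3)\le\tfrac52p+D+\tfrac12,
\]
since $D\le p$.

In the remaining case, the sum is $\ell_2(D)+\ell_3(D)$. This equals $5$ if $D=2$. For $j\ge0$, it equals $7\cdot2^j$ if $2\cdot2^j<D\le3\cdot2^j$, and $10\cdot2^j$ if $3\cdot2^j<D\le4\cdot2^j$. It is thus at most $\frac72D\le\frac52p+D$.
\end{proof}

A mean period of $5p/4$ uses at most $9/10$ of the rate $1/p$, by \eqref{eq:cq}. The remaining tenth of the channel absorbs any step of size at most $1/10$. Table~\ref{tab:means} is chosen so that nodes with larger steps pay for the excess themselves.

\begin{lemma}[Feasibility]\label{lem:feasible}
If all $p_i\ge7/5$ and $\sum_i1/p_i\le1$, then every outcome of Algorithm~\ref{alg:chain} has $\sum_i1/P_i\le1$.
\end{lemma}

\begin{proof}
Define the \emph{surplus} of a table entry as $\sigma=\frac9{10p}-c_q(m_q(p))$. We claim that $\sigma\ge0$ always, and that every undecided entry satisfies
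\begin{equation}\label{eq:surplus}
2\sigma\ge\delta-\tfrac1{10},\qquad\sigma+\tfrac12\delta\phi\ge\delta-\tfrac1{10}.
\end{equation}

Each constant entry $m$ lies in its chain and has $p\le9m/10$, so its surplus is nonnegative. In the last row, \eqref{eq:cq} gives $\sigma\ge0$, and $\delta\le1/12$. For the variable entries in the first four rows, we use $\alpha/p+\beta p\ge2\sqrt{\alpha\beta}$.

In the first row, $\delta-\frac1{10}=0.15$ and
\begin{align*}
\sigma&=\tfrac9{10p}+\tfrac{5p-15}{16}\ge\tfrac3{2\sqrt2}-\tfrac{15}{16}>0.12,\\
\sigma+\tfrac12\delta\phi&=\tfrac9{10p}+\tfrac{5p-19}{32}\ge\tfrac5{32}>0.15 .
\end{align*}
In the second row, $\delta-\frac1{10}=\frac1{15}$ and
\[
\sigma=\tfrac9{10p}+\tfrac{5p-23}{36}\ge\tfrac1{\sqrt2}-\tfrac{23}{36}>\tfrac1{15}.
\]
In the third row, $\delta-\frac1{10}=0.025$ and
\begin{align*}
\sigma&=\tfrac9{10p}+\tfrac{5p-33}{64}\ge\tfrac3{4\sqrt2}-\tfrac{33}{64}>0.014,\\
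\sigma+\tfrac12\delta\phi&=\tfrac9{10p}+\tfrac{5p-41}{128}\ge\tfrac7{128}>0.025 .
\end{align*}
In the fourth row, $\delta=\frac1{12}$ and
\[
\sigma=\tfrac9{10p}+\tfrac{5p-49}{144}\ge\tfrac1{2\sqrt2}-\tfrac{49}{144}>0 .
\]
This proves the claim.

Now fix $q$ and $U$. Since $z_{i,q}\ge m_q(p_i)$ and $c_q$ is decreasing,
\begin{equation}\label{eq:load}
\sum_i\frac1{P_i}\le\frac9{10}\sum_i\frac1{p_i}-\sum_i\sigma_i+E,
\end{equation}
where $E=\sum_{k=1}^n\delta_k(X_k-\phi_k)$. If $n=0$, we are done. Otherwise put $\delta_{n+1}=0$ and sum by parts:
\begin{align}
E&=\sum_{k=1}^n(\delta_k-\delta_{k+1})\big(\floor{\Phi_k+U}-\Phi_k\big)\notag\\
&\le(\delta_1-\delta_2)(1-\phi_1)+\delta_2\le\delta_1.\label{eq:E}
\end{align}
An undecided node has $z_{i,q}=m_q(p_i)$, so it satisfies \eqref{eq:surplus}. If $\delta_2=\delta_1$, then $E\le\delta_1\le\frac1{10}+\sigma_1+\sigma_2$. Otherwise $\delta_2\le\delta_1/2$, and $E\le\delta_1-\frac12\delta_1\phi_1\le\frac1{10}+\sigma_1$. In both cases the right side of \eqref{eq:load} is at most $1$.
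\end{proof}

We can now define the policy. If $N=1$, it sets $P_1=D_1$. If $N\ge2$ and some node has $p_i<7/5$, that node receives the even slots, and Algorithm~\ref{alg:chain} is applied to the other nodes. Otherwise Algorithm~\ref{alg:chain} is applied to all nodes. For each $q$, the outcome changes only when some $\Phi_k+U$ reaches an integer. There are thus at most $2N+2$ outcomes, and the policy selects one that minimizes $\sum_iw_iP_i$.

\begin{theorem}[Performance guarantee of Two-Chain]\label{thm:chain}
In every system, the Two-Chain policy is a drop-free fixed-period policy with $J_P^\pi\le\frac54L_B$. In particular, it is $5/4$-optimal.
\end{theorem}

\begin{proof}
For $N=1$, the cost equals $L_B$. Let $N\ge2$. If all $p_i\ge7/5$, then Lemmas~\ref{lem:feasible} and~\ref{lem:kraft} give disjoint classes for every outcome.

Suppose instead that $p_j<7/5$. Then $D_j=1$, and the period $P_j=2$ satisfies \eqref{eq:mean} because $p_j\ge1$. The other nodes have total rate below $2/7$, so each has $p_i>7/2$. By Table~\ref{tab:means}, their periods are even and their steps are at most $1/8$. By \eqref{eq:load} and \eqref{eq:E},
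\[
\sum_{i\ne j}\frac1{P_i}\le\frac9{10}\cdot\frac27+\frac18<\frac12 .
\]
Lemma~\ref{lem:kraft}, applied to the numbers $P_i/2$, places these nodes in the odd slots.

In both cases, every outcome is a drop-free fixed-period policy, and \eqref{eq:mean} holds for all nodes. That inequality is equivalent to
\[
\mathbb E\Big[D_i+\frac{P_i+1}2\Big]\le\frac54\Big(D_i+\frac{p_i+1}2\Big).
\]
By \eqref{eq:LB} and \eqref{eq:fixed}, the expected cost is at most $\frac54L_B$, and so is the cost of the best outcome.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

We found the best constants for two guarantees of \cite{source}. The smallest $c$ for which every system has a policy with $A_i^P(t)\le D_i+ca_i$ for all nodes is $3/2$, and fixed periods attain it. The smallest worst-case ratio in average AoIP that fixed-period policies can achieve is $5/4$.

The two constants are attained by different policies, and we do not know whether one policy can attain both. We also do not claim that the ratio $7/6$ for $\sum_i1/D_i\le1$ is tight. Finally, both lower-bound examples contain a node with a small target. It would be useful to know the best constants as functions of the smallest target.

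\appendix[Proof of Lemma~\ref{lem:base}]

We first describe how a run can fail and then show how to pass to a smaller base. The proof of Lemma~\ref{lem:base} comes last. Throughout, $a_1\le\dots\le a_N$ are positive integers with $\sum_i1/a_i\le1$.

Every modulus in $\Split(K)$ has the form $K2^u3^v$ with integers $u,v\ge0$. Let $R_K(a)$ be the least number of this form that is at least $a$. Define the \emph{gain} of a target and the total gain by
\[
g_K(a)=\frac Ka-\frac K{R_K(a)}\ge0,\qquad G_K=\sum_{i=1}^Ng_K(a_i).
\]
These quantities do not depend on the choices made during the run. Table~\ref{tab:gain} lists some small cases.

\begin{table*}[t]
\centering
\caption{Gains for the bases $2$, $3$ and $4$}\label{tab:gain}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|ccccccccccccc|}
\hline
$a$&3&4&5&6&7&8&9&10&11&12&13&14&15\\ \hline
$g_2(a)$&1/6&0&1/15&0&1/28&0&1/18&1/30&1/66&0&3/104&1/56&1/120\\
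$g_3(a)$&0&1/4&1/10&0&2/21&1/24&0&1/20&1/44&0&5/78&1/21&1/30\\
$g_4(a)$&1/3&0&3/10&1/6&1/14&0&1/9&1/15&1/33&0&3/52&1/28&1/60\\ \hline
\end{tabular}
\end{table*}

\begin{lemma}[Structure of a failure]\label{lem:fail}
Let $K$ be admissible, and suppose that $G_K>1/6$ or $g_K(a_1)\ge1/6$. If $\Split(K)$ fails, then there is a \emph{level} $L\in\{K,2K\}$ such that
\begin{enumerate}
\item[(i)] $G_K\le\frac{5K}{12L}$;
\item[(ii)] $\sum_{i:\,a_i<4L}1/R_K(a_i)\ge1-\frac5{12L}$;
\item[(iii)] some target lies in $(2L,8L/3)$, none lies in $[8L/3,3L]$, and some target lies in $(3L,4L)$;
\item[(iv)] if $L=K$, the number of nodes with target in $(2K,8K/3)$ is $1$ modulo $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the run fail at node $f$, and call the classes that are free at that moment \emph{remaining}. Their total density is $F=1-\sum_{i<f}1/P_i\ge1/a_f>0$. Since $P_i\ge R_K(a_i)$ for $i<f$,
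\begin{equation}\label{eq:mass}
\frac{G_K}K\le1-\sum_{i\le f}\frac1{R_K(a_i)}\le F-\frac1{R_K(a_f)} .
\end{equation}

\emph{The remaining classes.} All remaining moduli lie in $(3a_f/4,a_f)$. Let $\mu K$ be the smallest. Then $\mu K<a_f<4\mu K/3$, and all remaining moduli lie in $[\mu K,4\mu K/3)$. Admissibility gives $\mu\ne1$. By Lemma~\ref{lem:valid}, every remaining class was therefore freed by the last split of some node $j$, and it has modulus $P_j\ge a_j$.

Two remaining classes of equal modulus cannot come from different nodes, because the later node would have taken a free class without splitting. So at most two classes of each modulus remain, and if two remain, they come from one three-way split. In particular, at most one class of each modulus $K2^u$ remains.

The moduli $8K$ and $9K$ cannot both remain. Indeed, the modulus $9K$ arises only from a three-way split by a node with target below $8K$. Both of the responsible nodes would have targets at most $8K$, so the later one would not have split.

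\emph{Only two patterns are possible.} The numbers $2^u3^v>1$ begin
\[
2,3,4,6,8,9,12,16,18,24,27,32,36,48,54,64,72 .
\]
Suppose that the remaining classes are neither a pair of modulus $3K$ nor a pair of modulus $6K$. We apply \eqref{eq:mass} for each $\mu$.
\begin{itemize}
\item If $\mu=2$, then $G_K\le\frac12-\frac13=\frac16$. Here $f>1$ and $g_K(a_f)>0$, so $g_K(a_1)<\frac16$.
\item If $\mu=3$, $4$, $9$ or $16$, then $G_K$ is at most $\frac13-\frac14$, $\frac14-\frac16$, $\frac29-\frac1{12}$ or $\frac1{16}+\frac2{18}-\frac1{24}$, respectively. Each of these is below $\frac16$.
\item For every other $\mu$, we have $KF\le\frac16$ and hence $G_K<\frac16$. For $\mu=6,8,12,18$, the bounds on $KF$ are $\frac16,\frac18,\frac2{12},\frac2{18}$. For $24\le\mu\le54$, at most two moduli are possible, so $KF\le4/24$. For $\mu\ge64$, each exponent $v$ gives at most one possible modulus, so $KF\le2(1+\log_3(4\mu/3))/\mu<\frac16$.
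\end{itemize}
Each case contradicts the hypothesis.

\emph{Consequences.} Exactly two classes therefore remain, and they have modulus $3L$ with $L\in\{K,2K\}$. Then $F=2/(3L)$, $3L<a_f<4L$ and $R_K(a_f)=4L$. Now \eqref{eq:mass} gives (i) and (ii).

The pair was freed by a node $j$ with $2L<a_j<8L/3$. Just after that node was served, these were the only free classes of modulus at least $a_j$. Node $j+1$ took neither of them, so $a_{j+1}>3L$. This proves (iii).

Finally, let $L=K$. By Lemma~\ref{lem:valid}, every node with target in $(2K,8K/3)$ receives modulus $3K$. Only these nodes create classes of that modulus. They create them in threes and never split them. Node $j$ is the last of these nodes and leaves exactly two such classes free, which proves (iv).
\end{proof}

We use three consequences repeatedly. An admissible base with $G_K>5/12$ succeeds. If $G_K>5/24$, a failure must have level $K$. The target in $(2L,8L/3)$ supplied by (iii) has $R_K=3L$, so its gain exceeds $K/(24L)$.

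\begin{lemma}[Changing the base]\label{lem:change}
Let $M=\floor{3a_1/4}\ge5$ and $g_M(a_1)\ge1/6$. If $\Split(M)$ fails at level $M$, then $K=\ceil{4M/5}$ is admissible and $\Split(K)$ succeeds.
\end{lemma}

\begin{proof}
The base $K$ is admissible because $K\le3a_1/4$. Put $\varepsilon=M/K-1$. For $M=5,\dots,9$, we have $\varepsilon=1/(M-1)$. For $M\ge9$, we have $M/K\ge5M/(4M+4)\ge9/8$. Hence $1/8\le\varepsilon\le1/4$ in all cases. Let
\[
h_i=\frac M{a_i}-\frac M{R_K(a_i)}=(1+\varepsilon)g_K(a_i)\ge0 .
\]
It suffices to show that $\sum_ih_i>\frac5{12}(1+\varepsilon)$.

For node $1$, we have $R_M(a_1)=2M$ and $R_K(a_1)\ge2K$. Therefore $h_1\ge g_M(a_1)-\frac\varepsilon2\ge\frac16-\frac\varepsilon2$.

Let $I=\{i\ge2:a_i<4M\}$. For $i\in I$, put $b_i=M/R_M(a_i)$, which is $\frac12$, $\frac13$ or $\frac14$. Parts (ii) and (i) of Lemma~\ref{lem:fail} give
\[
\sum_{i\in I}b_i\ge M-\frac{11}{12},\qquad\sum_{i\in I}g_M(a_i)\le\frac14 .
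\]
Call $i\in I$ \emph{low} if $a_i\le K/b_i$, and \emph{high} otherwise. A low node has $g_M(a_i)\ge\varepsilon b_i$, so the values $b_i$ of the low nodes sum to at most $1/(4\varepsilon)$.

Every high node has $h_i\ge b_i/6$. To see this, use $M/K\le5/4$ in the three cases.
\begin{itemize}
\item If $b_i=\frac12$, then $2K<a_i\le2M$ and $R_K(a_i)\ge3K$. So $h_i\ge\frac12-\frac5{12}=\frac1{12}$.
\item If $b_i=\frac13$, then $3K<a_i<8M/3$ by (iii), and $R_K(a_i)\ge4K$. So $h_i\ge\frac38-\frac5{16}=\frac1{16}$.
\item If $b_i=\frac14$, then $4K<a_i<4M$ and $R_K(a_i)\ge6K$. So $h_i\ge\frac14-\frac5{24}=\frac1{24}$.
\end{itemize}
Consequently,
\[
\sum_ih_i\ge\frac16-\frac\varepsilon2+\frac16\Big(M-\frac{11}{12}-\frac1{4\varepsilon}\Big).
\]
This exceeds $\frac5{12}(1+\varepsilon)$ provided that
\[
M>\frac{29}{12}+\frac{11\varepsilon}2+\frac1{4\varepsilon}.
\]
The right side is convex in $\varepsilon$. It equals $115/24<5$ at $\varepsilon=1/4$ and $245/48<6$ at $\varepsilon=1/8$. The inequality therefore holds for $M=5$, where $\varepsilon=1/4$, and for all $M\ge6$.
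\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Suppose that every admissible base in \eqref{eq:bases} fails. Write $d=a_1$, and let $n_a$ be the number of nodes with target $a$. The labels (i)--(iv) refer to Lemma~\ref{lem:fail}. Note that base $3$ is admissible whenever $d\ge2$, and base $4$ is admissible whenever $d\ge3$ and $n_5=0$.

\smallskip
\textbf{Case $d\le2$.} If $d=1$, then $N=1$ and base $1$ succeeds. If $d=2$, then $G_3\ge g_3(2)=\frac12$, so base $3$ succeeds.

\smallskip
\textbf{Case $d=3$.} The base $M=2$ is admissible and $g_2(3)=\frac16$. It therefore fails at level $2$ or $4$.

Suppose that the level is $2$. Then $n_5\equiv1\pmod3$, $n_6=0$ and $n_7\ge1$. Each of the sums
\[
\tfrac13+\tfrac45,\qquad\tfrac23+\tfrac15+\tfrac17,\qquad\tfrac13+\tfrac15+\tfrac47
\]
exceeds $1$. Hence $n_5=1$, $n_3=1$ and $n_7\le3$. Part (ii) reads $\frac{1+n_4}4+\frac16+\frac{n_7}8\ge\frac{19}{24}$, that is, $2n_4+n_7\ge3$. If $n_4\ge1$, then $G_3\ge\frac14+\frac1{10}+\frac2{21}>\frac5{12}$, so base $3$ succeeds. Otherwise $n_7=3$ and $G_3\ge\frac27>\frac5{24}$. Base $3$ must then fail at level $3$, which contradicts (iv).

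Suppose that the level is $4$. By (iii), there is a target in $\{9,10\}$, there is one in $\{13,14,15\}$, and $n_{12}=0$. We have $G_2\le\frac5{24}=\frac16+\frac1{30}+\frac1{120}$. So $n_3=n_{10}=n_{15}=1$, and all other targets have $g_2=0$. The other targets below $16$ thus lie in $\{4,6,8\}$. If $n_6\ge1$, then $G_4\ge\frac13+\frac16$, so base $4$ succeeds. If $n_6=0$, then (ii) gives
\[
\frac{n_4}4+\frac{n_8}8\ge\frac{43}{48}-\frac14-\frac1{12}-\frac1{16}=\frac12 .
\]
Hence $G_3\ge\frac{n_4}4+\frac{n_8}{24}+\frac1{20}+\frac1{30}\ge\frac14>\frac5{24}$. Base $3$ must fail at level $3$, which contradicts (iii) because $n_7=0$.

\smallskip
\textbf{Case $d=4$.} Since $G_3\ge\frac14$, base $3$ fails at level $3$. So $n_7\ge1$, $n_8=n_9=0$ and $n_{10}+n_{11}\ge1$. Apart from one target $4$ and one target $7$, the gains $g_3$ sum to at most $\frac5{12}-\frac14-\frac2{21}=\frac1{14}$. It follows that $n_4=n_7=1$, $n_5=0$ and $n_{10}+n_{11}\le3$.

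Part (ii) now gives $\frac{1+n_6}6+\frac19+\frac3{12}\ge\frac{31}{36}$, so $n_6\ge2$. Then $G_4\ge\frac26+\frac1{14}+\frac1{33}>\frac5{12}$, and base $4$ succeeds.

\smallskip
\textbf{Case $d=5$.} Suppose first that $n_8=n_9=0$. Then base $7$ is admissible, and $g_7(5)=\frac25$. Its failure has level $7$, so $G_7>\frac25+\frac1{24}>\frac5{12}$, a contradiction. Hence there is a target in $\{8,9\}$.

If $n_7=0$, then base $6$ is admissible and $G_6\ge\frac15+\frac16>\frac5{24}$. Its failure has level $6$, which requires a target in $\{13,14,15\}$. Then $G_6\ge\frac15+\frac16+\frac1{15}>\frac5{12}$, a contradiction.

If $n_7\ge1$, then $G_3\ge\frac1{10}+\frac2{21}>\frac16$. By (iii), the target in $\{8,9\}$ rules out level $3$ for base $3$. Level $6$ requires a target in $\{13,14,15\}$. Then $G_3\ge\frac1{10}+\frac2{21}+\frac1{30}>\frac5{24}$, which contradicts (i).

\smallskip
\textbf{Case $d=6$.} Since $g_9(6)=\frac12$, base $9$ cannot be admissible. So there is a target in $\{10,11\}$. Consider base $4$, for which $g_4(6)=\frac16$. Level $8$ would give $G_4>\frac16+\frac1{33}+\frac1{48}>\frac5{24}$, so the level is $4$. Hence $n_{11}=n_{12}=0$, $n_{10}\ge1$ and $n_9+n_{10}\equiv1\pmod3$.

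As $\frac16+\frac4{15}>\frac5{12}$, we get $n_9=0$ and $n_{10}=1$. Apart from one target $6$ and the target $10$, the gains $g_4$ sum to at most $\frac{11}{60}$. So $n_6\le2$ and $n_7\le2$. With $n'=n_{13}+n_{14}+n_{15}$, part (ii) reads
\[
\frac{n_6+n_7+n_8}8+\frac1{12}+\frac{n'}{16}\ge\frac{43}{48}.
\]
This gives $2(n_7+n_8)+n'\ge9$, and therefore
\[
G_3\ge\frac1{20}+\frac{n_7+n_8}{24}+\frac{n'}{30}\ge\frac1{20}+\frac9{48}>\frac5{24}.
\]
Base $3$ thus fails at level $3$, and $n_8=0$ by (iii). The sum in (ii) for this base is then at most $\frac26+\frac29+\frac1{12}<\frac{31}{36}$, a contradiction.

\smallskip
\textbf{Case $d\ge7$.} The base $M=\floor{3d/4}\ge5$ is admissible, and
\[
g_M(d)=\frac Md-\frac12\ge\frac14-\frac3{4d}.
\]
For $d=7,8,9,10,11$, this gain equals $\frac3{14},\frac14,\frac16,\frac15,\frac5{22}$. So it is always at least $\frac16$, and it is at least $\frac3{16}$ unless $d=9$.

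We rule out level $2M$. If $d\ne9$, that level would give $G_M>\frac3{16}+\frac1{48}=\frac5{24}$, contrary to (i). If $d=9$, then $M=6$. Since $g_{13}(9)=\frac49>\frac5{12}$, base $13$ cannot be admissible. So some target lies in $\{14,\dots,17\}$, and it has $g_6\ge\frac1{51}$. Level $12$ would require a target in $\{25,\dots,31\}$, which has $g_6\ge\frac5{186}$. Then $G_6\ge\frac16+\frac1{51}+\frac5{186}>\frac5{24}$, again contrary to (i).

The failure therefore has level $M$. By Lemma~\ref{lem:change}, the base $\ceil{4M/5}$ is admissible and succeeds. This last contradiction completes the proof.
\end{proof}

\end{document}
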